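\documentclass[a4paper,fleqn,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tn}{^{\otimes n}}
\newcommand{\pge}{\succcurlyeq}
\newcommand{\ii}{\mathrm{i}}

\title{Prescribed copy numbers in the relative submajorization of multiple-state boxes}
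\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A box is a tuple $(\rho_1,\ldots,\rho_m,\sigma)$ of positive operators. Given two boxes, let $k_n$ be the least $k$ such that $n$ copies of the first relatively submajorize $n$ copies of the second once the operators $\rho_i\tn$ are multiplied by $2^k$. Bunth and Vrana showed that pairwise sandwiched R\'enyi quantities decide whether $k_n=o(n)$, and that strict inequalities between them give $k_n=0$ for large $n$. We ask what can happen when strictness is given up at order $\infty$ alone. For $m\ge29$ and in a fixed dimension, every sequence of ones and twos occurs as $(k_n)$. All these sequences come from a single pair of boxes by rotating one operator, which changes none of the R\'enyi quantities. For boxes with rational entries and $m\ge29$ we characterize the sets $\{n:k_n\le1\}$: they are exactly the sets that reduce, in time polynomial in $n$, to the feasibility of a trace-normalized semidefinite program. The primes are an example. As an application, an exact transformation between two families of $30$ states, assisted by one qubit, can be made possible for precisely a prescribed set of copy numbers.
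\end{abstract}

\section{Introduction}

In the resource theory of asymmetric distinguishability \cite{WW} one compares tuples of states by asking whether a single channel takes one tuple to the other. Relative submajorization \cite{Renes,PVW} relaxes this relation so that probabilities become part of the objects. Bunth and Vrana \cite{BV} extended it to boxes $x=(\rho_1,\ldots,\rho_m,\sigma)$ of several unnormalized states. Their asymptotic preorder is defined through the one-dimensional box $u=(2,\ldots,2,1)$ and amounts to a condition on the \emph{overhead}
\begin{equation}\label{eq:overhead}
k_n(x,y)=\min\{k\in\mathbb{Z}_{\ge0}:u^kx^n\pge y^n\},\qquad n\ge1,
\end{equation}
where products of boxes are tensor products. They prove that $k_n=o(n)$ iff the sandwiched R\'enyi quantities of the pairs $(\rho_i,\sigma)$ are at least those of the corresponding pairs of $y$, for all orders $\alpha\ge1$. If the inequalities are strict for all $\alpha\in[1,\infty]$, then $k_n=0$ for large $n$.

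It is natural to ask whether a finer analysis could describe the overhead at the boundary of these conditions, at least when it is bounded and $n$ is large. Later results on exact many-copy transformations, such as \cite{BVeq,FFHT,VTH,Rubboli}, also give sufficient conditions by strict inequalities. Some irregular behaviour is known. A transformation can be possible for some number of copies and impossible for a larger one \cite{LS}, a catalytic transformation need not have a many-copy version \cite{FDY}, and on the boundary an arithmetic obstruction can rule out every sample size \cite{Liu}. In each of these examples the set of feasible copy numbers is eventually periodic.

We show that with one factor of $u$ there is no restriction on this set at all. Our examples satisfy all the strict inequalities of finite order. They also admit a catalyst, and each of their pairs $(\rho_i,\sigma)$ can be transformed on a single copy. Only strictness at $\alpha=\infty$ is missing. We prove the following, where $S$ denotes a set of positive integers.
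\begin{enumerate}
\item\label{it:all} Let $m\ge29$. There are a box $y$ and a family of boxes $x_\theta$, obtained from one box by conjugating $\rho_1$ with a one-parameter unitary group, such that for \emph{every} $S$ there is a $\theta$ with
\begin{equation}\label{eq:pattern}
k_n(x_\theta,y)=\begin{cases}1&\text{if }n\in S,\\2&\text{if }n\notin S.\end{cases}
\end{equation}
All the R\'enyi quantities of $x_\theta$ are independent of $\theta$.
\item\label{it:rational} Let $m\ge29$. There are boxes with rational entries such that $S=\{n:k_n\le1\}$ iff membership in $S$ reduces in time polynomial in $n$ to the feasibility of a trace-normalized semidefinite program.
\item\label{it:zero} Let $m\ge3$. There are boxes with $S=\{n:k_n=0\}$ iff $S$ is closed under addition. If the inequalities are required to be strict also at $\alpha=\infty$, exactly the cofinite ones among these sets occur.
\end{enumerate}
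Thus no bound on the dimension beyond a certain constant forces a bounded overhead to be eventually periodic. For rational data the only restriction on $\{n:k_n\le1\}$ is computational. For instance, there are two rational boxes such that $ux^n\pge y^n$ holds exactly when $n$ is prime. Statement \ref{it:zero} is a simple by-product of the method. These results concern exact thresholds: we do not claim that the optimal real-valued factor stays away from $2$ for $n\notin S$. The number $29$ is not optimized, and the construction uses noncommuting operators.

The main step is to make the tensor powers of fixed boxes simulate a semidefinite program that grows with $n$. Earlier encodings of computation in positivity problems for tensor powers, such as \cite{ENC}, use a state that arranges the $n$ systems in a ring. Here all the data are permutation invariant, and we index the variables by the numbers of occurrences of letters in a word. A second difficulty is that transformations can be tensored, which forces the additive closure in \ref{it:zero}. We use the factor $u$ to split the transformation into two branches that cannot be mixed across copies.

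Several ingredients are borrowed. Lemma~\ref{lem:triangle} is an operator version of the Gram matrix criterion for transforming pure states \cite{CJW}, applied to the invariant of a triple of vectors \cite{Bargmann}. Storing an arbitrary set in the Cantor expansion of one real parameter is an idea from analog computation \cite{SS}. We also use the simulation of computations by linear programs \cite{DLR}, the linearization of products \cite{McCormick}, and the reduction of permutation invariant semidefinite programs to polynomial size \cite{Gijswijt,FST}. The last of these gives the easy direction of \ref{it:rational}. In form, \ref{it:rational} resembles the characterization of first-order spectra by a complexity class \cite{JS}.

Section~\ref{sec:prelim} recalls the preorder and the results of \cite{BV}. Section~\ref{sec:flat} studies boxes in which $\sigma$ is a multiple of the identity and proves \ref{it:zero}. Section~\ref{sec:encoding} contains the simulation of semidefinite programs, from which \ref{it:all} and \ref{it:rational} are derived in Section~\ref{sec:classification}. Section~\ref{sec:exact} transfers \ref{it:all} to exact transformations of normalized states.

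\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are finite dimensional and $\|\cdot\|$ is the vector or operator norm. A matrix is \emph{rational} if its entries lie in $\mathbb{Q}(\ii)$. We reorder tensor factors when convenient and often omit identity factors. The number of copies $n$ is always at least $1$.

A \emph{box} is a tuple $x=(\rho_1,\ldots,\rho_m,\sigma)$ of nonzero positive semidefinite operators on one Hilbert space, with $\sigma$ invertible. For $y=(\rho'_1,\ldots,\rho'_m,\sigma')$ we write $x\pge y$ if some completely positive trace nonincreasing map $T$ satisfies $T(\rho_i)\ge\rho_i'$ for all $i$ and $T(\sigma)\le\sigma'$. This preorder is compatible with the componentwise tensor product. Put
\begin{equation}
f_{\alpha,i}(x)=\Tr\left(\sigma^{\frac{1-\alpha}{2\alpha}}\rho_i\sigma^{\frac{1-\alpha}{2\alpha}}\right)^\alpha\quad(1\le\alpha<\infty),\qquad
f_{\infty,i}(x)=\|\sigma^{-1/2}\rho_i\sigma^{-1/2}\|.
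\end{equation}
These are all the real and all the normalized tropical monotone homomorphisms of the semiring of boxes \cite[Section 4]{BV}.

\begin{theorem}[{\cite[Section 5]{BV}}]\label{thm:BV}
We have $k_n(x,y)=o(n)$ iff $f_{\alpha,i}(x)\ge f_{\alpha,i}(y)$ for all $i$ and $\alpha\in[1,\infty)$. If $f_{\alpha,i}(x)>f_{\alpha,i}(y)$ for all $i$ and $\alpha\in[1,\infty]$, then $k_n(x,y)=0$ for all sufficiently large $n$.
\end{theorem}

\begin{definition}
The pair $(x,y)$ is \emph{strict} if $f_{\alpha,i}(x)>f_{\alpha,i}(y)$ for all $i$ and $\alpha\in[1,\infty]$. It is \emph{almost strict} if these inequalities hold for all finite $\alpha$, and $(\rho_i,\sigma)\pge(\rho_i',\sigma')$ for every $i$.
\end{definition}

Let $(x,y)$ be almost strict and let $T_i$ transform the $i$th pair. Then $f_{\infty,i}(x)\ge f_{\infty,i}(y)$. The box $(\ketbra11,\ldots,\ketbra mm,I)$ is a catalyst, since one can read its label $i$ and apply $T_i$. The maps $\frac1m\sum_iT_i\tn$, as in \cite{BV}, show that $k_n\le\lceil\log_2m\rceil$.

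For any two boxes the set $\{n:k_n=0\}$ is closed under addition, and such a set of positive integers is finitely generated and eventually periodic. Hence the overhead of an almost strict pair is eventually periodic when $m\le2$.

We will repeatedly use two elementary facts. If $W$ is a contraction, $P$ is a projection and $\|PW\xi\|\ge\|\xi\|$, then
\begin{equation}\label{eq:tight}
PW\xi=W\xi\qquad\text{and}\qquad W^*W\xi=\xi.
\end{equation}
Also, two isometries with $V_1^*V_2=I$ are equal.

\section{Boxes with a scalar reference operator}\label{sec:flat}

Let $A_1,\ldots,A_m$ and $B_1,\ldots,B_m$ be nonzero positive semidefinite operators on $\cH$ and $\cH'$, respectively. With $\mu=1+\dim\cH'$, the boxes \emph{associated with} the pairs $(A_i,B_i)$ are
\begin{equation}
x=(\mu A_1,\ldots,\mu A_m,\mu I),\qquad y=(B_1,\ldots,B_m,I).
\end{equation}
The factor $\mu$ makes the condition on the trace redundant.

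\begin{lemma}\label{lem:flat}
We have $u^kx^n\pge y^n$ iff there are a Hilbert space $\cE$ and a contraction $W:(\cH')\tn\to\cH\tn\otimes\cE$ such that
\begin{equation}\label{eq:flat}
2^k\,W^*A_i\tn W\ge B_i\tn\qquad(1\le i\le m).
\end{equation}
If $\|A_i\|\ge\|B_i\|$ for all $i$, then $(x,y)$ is almost strict. If $\|A_i\|>\|B_i\|$ for all $i$, then it is strict.
\end{lemma}
\begin{proof}
In terms of $\Phi=\mu^nT$, the required operator inequalities are $2^k\Phi(A_i\tn)\ge B_i\tn$ and $\Phi(I)\le I$. The last one gives $\Tr\Phi(Z)\le\|Z\|(\dim\cH')^n\le\mu^n\Tr Z$ for $Z\ge0$, so $T$ is automatically trace nonincreasing. The completely positive maps with $\Phi(I)\le I$ are the maps $Z\mapsto W^*(Z\otimes I_\cE)W$ with $W$ a contraction.

Suppose that $\|A_i\|\ge\|B_i\|$, and let $\psi$ be a unit eigenvector of $A_i$ for its largest eigenvalue. Then $\Phi(Z)=\bra\psi Z\ket\psi I$ transforms the $i$th pair. For finite $\alpha$,
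\begin{equation}
f_{\alpha,i}(x)=\mu\Tr A_i^\alpha>\|B_i\|^\alpha\dim\cH'\ge f_{\alpha,i}(y).
\end{equation}
Finally, $f_{\infty,i}(x)=\|A_i\|$ and $f_{\infty,i}(y)=\|B_i\|$.
\end{proof}

Three inequalities of the form \eqref{eq:flat} can impose a conservation law. Given a unitary $U$ on $\cK$, define isometries $\iota_j:\cK\to\CC^3\otimes\cK$ by
\begin{equation}
\iota_1\xi=\frac{(\xi,\xi,0)}{\sqrt2},\qquad
\iota_2\xi=\frac{(0,\xi,\xi)}{\sqrt2},\qquad
\iota_3\xi=\frac{(U\xi,0,\xi)}{\sqrt2}.
\end{equation}
They satisfy $\iota_1^*\iota_2=\iota_2^*\iota_3=I/2$ and $\iota_1^*\iota_3=U/2$. Write $[Z]_j=\iota_jZ\iota_j^*$, which is rational if $Z$ and $U$ are. A second unitary $U'$ on $\cK'$ gives isometries $\iota_j'$, and we use the same brackets for operators on $\cK'$. The identity of $\cK'$ is denoted by $I'$. An isometry $V:(\cK')\tn\to\cK\tn\otimes\cE$ is \emph{intertwining} if $U\tn V=V(U')\tn$.

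\begin{lemma}\label{lem:triangle}
For $j\in\{1,2,3\}$, $\lambda>0$ and positive semidefinite $Z,Z'$ on $\cK,\cK'$, consider the inequalities
\begin{align}
\lambda\,W^*[Z]_j\tn W&\ge[Z']_j\tn,\label{eq:outer}\\
\lambda\,V^*Z\tn V&\ge(Z')\tn.\label{eq:inner}
\end{align}
\begin{enumerate}
\item If a contraction $W$ satisfies $W^*[I]_j\tn W\ge[I']_j\tn$ for $j=1,2,3$, then there is an intertwining isometry $V$ for which \eqref{eq:outer} always implies \eqref{eq:inner}.
\item For every intertwining isometry $V$ there is a contraction $W$ for which \eqref{eq:inner} always implies \eqref{eq:outer}.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof $\iota_j,\iota_j',U,U'$ stand for their $n$th tensor powers.

(i) By \eqref{eq:tight}, $W\iota_j'=\iota_jV_j$ for some isometries $V_j$, and $W^*W\iota_j'=\iota_j'$. Hence $V_i^*\iota_i^*\iota_jV_j=(\iota_i')^*\iota_j'$. Cancelling $2^{-n}$ gives $V_1^*V_2=V_2^*V_3=I$ and $V_1^*UV_3=U'$. So all $V_j$ equal one isometry $V$, and $(VU')^*(UV)=I$ shows that it is intertwining. Compressing \eqref{eq:outer} with $\iota'_j$ gives \eqref{eq:inner}.

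(ii) We have $\iota_i^*\iota_jV=V(\iota_i')^*\iota_j'$ for all $i,j$. Therefore $\iota_j'\xi\mapsto\iota_jV\xi$ defines an isometry on the sum of the ranges of the $\iota_j'$. Let $W$ be its extension by zero. Then $\iota_i^*W=V(\iota_i')^*$, as one checks on each of these ranges and on the orthogonal complement of their sum. Thus \eqref{eq:outer} is the conjugate of \eqref{eq:inner} by $\iota'_j$.
\end{proof}

This already settles the case without overhead. Here and later it is enough to treat the smallest value of $m$, since the operators $\rho_m,\rho'_m$ can be repeated.

\begin{theorem}\label{thm:zero}
Let $m\ge3$. A set $S$ of positive integers equals $\{n:x^n\pge y^n\}$ for some boxes iff it is closed under addition, and then $(x,y)$ can be chosen rational and almost strict. It arises from a strict pair iff it is also cofinite.
\end{theorem}
\begin{proof}
Necessity follows from Section~\ref{sec:prelim}. Let $S$ be generated by $g_1,\ldots,g_r$. Choose multiplicatively independent numbers $\zeta_1,\zeta_2,\ldots\in\mathbb{Q}(\ii)$ of modulus one, for example $\pi/\bar\pi$ for Gaussian primes $\pi$ dividing distinct primes congruent to $1$ modulo $4$. Let $U'=1$ and
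\begin{equation}
U=\diag(\zeta_1,\zeta_1^{1-g_1},\ldots,\zeta_r,\zeta_r^{1-g_r}),
\end{equation}
or $U=\zeta_1$ if $S$ is empty. Take the boxes associated with the three pairs $([I]_j,[I']_j)$. By the two lemmas they are almost strict, and $x^n\pge y^n$ iff $1$ is an eigenvalue of $U\tn$. This means that $n=\sum_i(a_i+b_i)$ with nonnegative integers satisfying $a_i=(g_i-1)b_i$, that is, $n\in S$.

If $S$ is cofinite, multiply the operators $[I]_j$ by $1+\epsilon$. The pair becomes strict and every $n\in S$ remains feasible. By compactness of the set of completely positive trace nonincreasing maps, the finitely many $n\notin S$ remain infeasible for small $\epsilon>0$.
\end{proof}

\section{Encoding semidefinite programs in tensor powers}\label{sec:encoding}

Call a function of finitely many integer variables \emph{piecewise polynomial} if it can be built from polynomials with integer coefficients by sums, products, and passing from a function to the indicator of its zero set. This includes the indicator of any Boolean combination of polynomial equations.

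\begin{definition}\label{def:program}
A \emph{uniform program} consists of an integer $c\ge1$ and two piecewise polynomial functions $F_0,F_1$ of $n$ and $\ell,a,b\in\mathbb{Z}^c$, symmetric in $a$ and $b$. Let $\Omega_n=\{0,\ldots,n\}^c$ and $t\in\mathbb{R}$. A \emph{solution at $(n,t)$} is a real positive semidefinite matrix $X$ indexed by $\Omega_n$ with $X_{00}=1$ and
\begin{equation}\label{eq:program}
\sum_{a,b\in\Omega_n}\big(F_0(n,\ell,a,b)+tF_1(n,\ell,a,b)\big)X_{ab}\ge0\qquad\text{for all }\ell\in\Omega_n.
\end{equation}
\end{definition}

The goal of this section is the following statement.

\begin{proposition}\label{prop:main}
For every uniform program and every $C\ge1$ there are rational boxes $x=(\rho_1,\ldots,\rho_{29},\sigma)$ and $y$, with $\sigma$ a multiple of the identity, and a projection $P$ with the following properties. Let $x_\theta$ be obtained from $x$ by replacing $\rho_1$ with $e^{-\ii\theta P}\rho_1e^{\ii\theta P}$. For every real $\theta$ the pair $(x_\theta,y)$ is almost strict, and for every $n$
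\begin{enumerate}
\item $k_n(x_\theta,y)=1$ if there is a solution at $(n,\cos\theta)$ with $\Tr X\le C^n$;
\item $k_n(x_\theta,y)=2$ if there is no solution at $(n,\cos\theta)$.
\end{enumerate}
\end{proposition}

We fix the program and $C$. In this section a \emph{solution of the program} is one at $(n,\cos\theta)$, and it is \emph{bounded} if $\Tr X\le C^n$.

Let $\cV=(\CC^2)^{\otimes c}$. Its basis vectors are labelled by \emph{letters} in $\{0,1\}^c$, and those of $\cV\tn$ by words. The \emph{weight} $|r|\in\Omega_n$ of a word $r$ is the sum of its letters. Every element of $\Omega_n$ is a weight. Let $v\in\cV$ be the sum of the basis vectors, and put
\begin{equation}
v_a=\sum_{|r|=a}\ket r,\qquad\text{so that}\qquad v\tn=\sum_{a\in\Omega_n}v_a.
\end{equation}

We first express functions of the weights through linear equations. By a \emph{system} we mean finitely many equations in finitely many unknown vectors $g_s\in\cK_s\tn\otimes\cE$. Each equation sets to zero a rational linear combination of terms $R\tn g_s$, where the $R$ are rational, possibly rectangular, matrices. None of these data depend on $n$ or $\cE$. A sequence of operators $O_n:\cK\tn\to(\cK')\tn$ is \emph{definable} if there are a system with two distinguished unknowns $g,g'$ and a constant $C'$ such that, for all $n$ and $\cE$,
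\begin{itemize}
\item every solution of the system satisfies $g'=O_ng$;
\item every $g$ extends to a solution in which all unknowns have norm at most $(C')^n\|g\|$.
\end{itemize}

\begin{lemma}\label{lem:definable}
For every piecewise polynomial $F$, the operators
\begin{equation}
D_F\ket{r,s,s'}=F(n,|r|,|s|,|s'|)\ket{r,s,s'}
\end{equation}
on $(\cV^{\otimes3})\tn$ form a definable sequence.
\end{lemma}
\begin{proof}
Tensor powers of a rational matrix are definable. By introducing unknowns for intermediate results, so are products and rational linear combinations of definable sequences.

If $D_n$ is definable and diagonal with integer entries, then the projection onto its kernel is definable by the equations
\begin{equation}
D_ng'=0,\qquad g-g'=D_nw.
\end{equation}
They force $g'$ to be the projection of $g$. One can take $\|w\|\le\|g\|$, because the nonzero entries of $D_n$ have modulus at least one.

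Apply this to $(\diag(1,2)\otimes I)\tn-2I$ on $(\CC^2\otimes\cV^{\otimes3})\tn$. Its kernel projection $\Pi_n$ selects the strings in which exactly one of the $n$ added qubits equals $1$. For any rational $R$ on $\cV^{\otimes3}$ it follows that
\begin{equation}
\big((\bra0+\bra1)\otimes I\big)\tn\,\Pi_n\,\big(\ket0\otimes I+\ket1\otimes R\big)\tn=\sum_{j=1}^nI^{\otimes(j-1)}\otimes R\otimes I^{\otimes(n-j)}
\end{equation}
is definable. Diagonal projections $R$ give multiplication by $n$ and by each coordinate of $|r|$, $|s|$ and $|s'|$. The claim follows by induction on the construction of $F$.
\end{proof}

Next we condense the program into three inequalities with a bounded number of terms.

\begin{lemma}\label{lem:three}
There are rational matrices $C_{ij}$ on a space $\CC^q$ and $R_{ij}$ on a space $\cV\otimes\cK$, where $1\le i\le3$ and $1\le j\le16$, with the following property. Multiply $C_{1,2}$ by $e^{\ii\theta}$ and put
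\begin{equation}
Z_i=\sum_{j=1}^{16}C_{ij}\otimes R_{ij}\tn.
\end{equation}
For a unit vector $\gamma\in\CC^q\otimes\cK\tn\otimes\cE$, let $Z_i(\gamma)$ be the operator $\frac12\bra\gamma(Z_i+Z_i^*)\ket\gamma$ on $\cV\tn$.
\begin{enumerate}
\item If the program has a bounded solution, then for some $\cE$ and $\gamma$ all three $Z_i(\gamma)$ are positive semidefinite.
\item If for some $\cE$ and $\gamma$ we have $\bra{v_a}Z_i(\gamma)\ket{v_a}\ge0$ for all $i$ and $a$, then the program has a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:definable} there is a system that defines, from $g=\sum_s\ket s\otimes g(s)\in\cV\tn\otimes\cE$, the two vectors
\begin{equation}\label{eq:h}
h_\nu=D_{F_\nu}\big(v\tn\otimes v\tn\otimes g\big)\qquad(\nu=0,1).
\end{equation}
Put $\xi_a=\sum_{|s|=a}g(s)$ and $X_{ab}=\operatorname{Re}\langle\xi_a|\xi_b\rangle$. This is a real positive semidefinite matrix. Every such matrix arises from some $g$ with $\|g\|^2=\Tr X$, by using only one word of each weight.

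For a letter $l$ let $Y_l=\bra l\otimes I\otimes\bra v:\cV^{\otimes3}\to\cV$, and for a word $r$ let $Y_r=Y_{r_1}\otimes\cdots\otimes Y_{r_n}$. From \eqref{eq:h} and the symmetry of $F_\nu$,
\begin{equation}\label{eq:rows}
\bra gY_r\ket{h_\nu}=\sum_{s,s'}F_\nu(n,|r|,|s|,|s'|)\langle g(s)|g(s')\rangle=\sum_{a,b}F_\nu(n,|r|,a,b)X_{ab}.
\end{equation}

We now reduce the number of distinct matrices in the system. Embed all its single-copy spaces as coordinate subspaces of one space $\cK_0$, and extend its matrices $R_0,\ldots,R_{p-1}$ by zero. Identify $\cK_0$ with $\ket0\otimes\cK_0$ in $\cK=\CC^p\otimes\cK_0$. The unknowns may now range over $\cK\tn\otimes\cE$, and the equations see only their projections onto the original spaces. The same is true of \eqref{eq:rows} when the $Y_l$ are extended by zero. Let
\begin{equation}
G_0=I,\qquad G_1=\sum_\nu\ketbra\nu\nu\otimes R_\nu,\qquad G_2=\sum_\nu\ketbra{\nu+1}\nu\otimes I,\qquad G_3=\ketbra00\otimes I,
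\end{equation}
with $\nu$ taken modulo $p$. Then $\ketbra00\otimes R_\nu=G_2^{p-\nu}G_1G_2^\nu G_3$. Introduce unknowns for the partial products and collect all $q$ unknowns in one vector $\gamma$, with $g,h_0,h_1$ in positions $1,2,3$. The system becomes
\begin{equation}
L\gamma=0,\qquad L=\sum_{j=0}^3L_j\otimes G_j\tn,
\end{equation}
with rational matrices $L_j$. The exponential bounds on the unknowns are preserved. Hence there is a rational $\lambda>0$, independent of $n$ and $\theta$, such that every $g$ with $\|g\|^2\le C^n$ extends to a solution with $\|\gamma\|^2\le\lambda^{-n}$.

Let $P_0$ be the projection onto the zero letter of $\cV\subseteq\cK$. Define
\begin{align}
Z_1&=\big(\ketbra12+e^{\ii\theta}\ketbra13\big)\otimes\Big(\sum_l\ketbra ll\otimes Y_l\Big)\tn,\\
Z_2&=\ketbra11\otimes(I_\cV\otimes P_0)\tn-I\otimes(\lambda I)\tn,\\
Z_3&=-\sum_{j,j'=0}^3L_j^*L_{j'}\otimes(I_\cV\otimes G_j^*G_{j'})\tn.
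\end{align}
After adding zero terms these have the required form. For a unit vector $\gamma$ we have $Z_3(\gamma)=-\|L\gamma\|^2I$ and $Z_2(\gamma)=(X_{00}-\lambda^n)I$. If $L\gamma=0$, then by \eqref{eq:rows} the operator $Z_1(\gamma)$ is diagonal, and its entry at $r$ is the left hand side of \eqref{eq:program} for $\ell=|r|$ and $t=\cos\theta$.

For (i), represent a bounded solution by $g$, extend it to $\gamma$ and normalize. This multiplies $X$ by a number that is at least $\lambda^n$. In (ii), the assumptions give first $L\gamma=0$, then $X_{00}>0$, and then \eqref{eq:program}. So $X/X_{00}$ is a solution.
\end{proof}

The $Z_i$ are sums of tensor powers, while each inequality \eqref{eq:flat} involves a single power of a positive operator. With one auxiliary tensor factor we can force a superposition that produces the sums. We also have to ensure that one and the same $\gamma$ serves all the rows of the program.

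\begin{lemma}\label{lem:auxiliary}
There are nonzero positive semidefinite operators $M_i$ on a space $\cH_*$, $A_i$ on a space $\cH$ and $B_i$ on $\cV$, where $1\le i\le23$, such that the inequalities
\begin{equation}\label{eq:auxiliary}
W^*(M_i\otimes A_i\tn)W\ge B_i\tn\qquad(1\le i\le23)
\end{equation}
hold for some isometry $W:\cV\tn\to\cH_*\otimes\cH\tn\otimes\cE$ if the program has a bounded solution, and for no isometry if it has no solution. The operators are rational for $\theta=0$. Only $M_1$ depends on $\theta$, through conjugation by $e^{-\ii\theta P_*}$ for a projection $P_*$.
\end{lemma}
\begin{proof}
Let $\cH_*=\CC^{17}\otimes\CC^q$ and $\cH=\CC^{17}\otimes\cV\otimes\cK$, where $\CC^{17}$ has the basis $\ket0,\ldots,\ket{16}$. For $i=1,2,3$ let $B_i=I$ and
\begin{equation}
\begin{aligned}
M_i&=I+\epsilon\sum_{j=1}^{16}\big(\ketbra0j\otimes C_{ij}+\ketbra j0\otimes C_{ij}^*\big),\\
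A_i&=I+\epsilon\sum_{j=1}^{16}\big(\ketbra0j\otimes R_{ij}+\ketbra j0\otimes R_{ij}^*\big),
\end{aligned}
\end{equation}
with a rational $\epsilon>0$ small enough to make them positive. The phase of $C_{1,2}$ is implemented by $P_*=\ketbra22\otimes I$.

Let $J$ be the $17\times17$ matrix of ones and $Q=2^{-c}\ketbra vv$. Let $D=\bigotimes_{j=1}^c\diag(1,p_j)$ act on $\cV$, where the $p_j$ are distinct primes. The remaining $20$ triples $(M_i,A_i,B_i)$ are
\begin{equation}\label{eq:triples}
\big(17\ketbra ss,\ketbra ss,I\big)\ \ (0\le s\le16),\qquad\big(\tfrac1{17}J,J,I\big),\qquad(I,Q,Q),\qquad(I,D,D).
\end{equation}
The unit vector $\Gamma=17^{-1/2}\sum_s\ket s^{\otimes(n+1)}$ satisfies
\begin{equation}\label{eq:ghz}
\bra\Gamma M_i\otimes A_i\tn\ket\Gamma=I+\frac{\epsilon^{n+1}}{17}(Z_i+Z_i^*)\qquad(i=1,2,3).
\end{equation}
Given a bounded solution, take $\gamma$ from Lemma~\ref{lem:three} and put $W\xi=\Gamma\otimes\xi\otimes\gamma$. The first three inequalities follow from \eqref{eq:ghz}, and the others hold with equality.

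Conversely, let $W$ satisfy \eqref{eq:auxiliary}. Add the inequalities for the first $17$ triples in \eqref{eq:triples}. By \eqref{eq:tight}, the range of $W$ is supported on the constant strings $\ket s^{\otimes(n+1)}$. The compression of $\frac1{17}J^{\otimes(n+1)}$ to their span is $\ketbra\Gamma\Gamma$. So the next triple gives $W=\Gamma\otimes W_0$ for an isometry $W_0$. The triple $(I,Q,Q)$ gives $W_0v\tn=v\tn\otimes\gamma$ for a unit vector $\gamma$.

We claim that the subspace $\{\xi:W_0\xi=\xi\otimes\gamma\}$ is invariant under $D\tn$. Let $\xi$ belong to it and put $\xi'=D\tn\xi$. The positive semidefinite operator $W_0^*D\tn W_0-D\tn$ has expectation zero in $\xi$, so it annihilates $\xi$. This says that $W_0^*(\xi'\otimes\gamma)=\xi'$. The vectors $W_0\xi'$ and $\xi'\otimes\gamma$ therefore have norm $\|\xi'\|$ and inner product $\|\xi'\|^2$, and so they coincide.

The $v_a$ are eigenvectors of $D\tn$ with the distinct eigenvalues $\prod_jp_j^{a_j}$, and their sum lies in this invariant subspace. Hence $W_0v_a=v_a\otimes\gamma$ for every $a$. The first three inequalities and \eqref{eq:ghz} now give $\bra{v_a}Z_i(\gamma)\ket{v_a}\ge0$, and Lemma~\ref{lem:three} provides a solution.
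\end{proof}

It remains to replace the auxiliary factor $\cH_*$ with the box $u$. We make $\cH_*$ available in every copy and count its occurrences by a conserved charge. A second branch takes care of all values of the total charge except $1$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let
\begin{equation}
\cK_1=\cH\oplus(\cH_*\otimes\cH),\qquad\cK_2=\CC^4,\qquad\cK'=\cV\oplus\cV.
\end{equation}
Assign the charges $0,1$ to the two summands of $\cK_1$ and of $\cK'$, and the charges $0,1,2,3$ to the basis vectors of $\cK_2$. Charges add in tensor products. Let $U$ on $\cK_1\oplus\cK_2$ and $U'$ on $\cK'$ act on charge $z$ as $\zeta^z$, where $\zeta=(3+4\ii)/5$. Since $\zeta$ is not a root of unity, an isometry is intertwining iff it preserves the total charge.

Let $E_b$ be the projection onto $\cK_b$. Choose an integer $\Lambda>\max_i\|B_i\|$ and put
\begin{equation}
\hat A_i=A_i\oplus(M_i\otimes A_i)\oplus\diag(\Lambda,0,\Lambda,\Lambda),\qquad\hat B_i=B_i\oplus B_i.
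\end{equation}
We take the boxes associated with the $23+6$ pairs
\begin{equation}\label{eq:final}
\big([\hat A_i]_1,[\hat B_i]_1\big)\quad(1\le i\le23),\qquad\big([E_b]_j,[I']_j\big)\quad(b=1,2,\ j=1,2,3).
\end{equation}
They depend on $\theta$ as claimed, with $P=[0\oplus(P_*\otimes I)\oplus0]_1$, and they are almost strict by Lemma~\ref{lem:flat}. Since $E_1\tn+E_2\tn\le I$, adding the inequalities \eqref{eq:flat} for $b=1,2$ gives
\begin{equation}\label{eq:added}
2^k\,W^*[I]_j\tn W\ge2\,[I']_j\tn\qquad(j=1,2,3).
\end{equation}
This is impossible for $k=0$, so $k_n\ge1$.

\emph{If $k_n=1$, then the program has a solution.} By \eqref{eq:added} and Lemma~\ref{lem:triangle} there is a charge preserving isometry $V$ with $2V^*E_b\tn V\ge I$ and $2V^*\hat A_i\tn V\ge\hat B_i\tn$. The two inequalities for $E_b$ must be equalities. So $V_b=\sqrt2E_b\tn V$ is a charge preserving isometry into $\cK_b\tn\otimes\cE$, we have $V=(V_1+V_2)/\sqrt2$, and
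\begin{equation}\label{eq:branches}
V_1^*\hat A_i\tn V_1+V_2^*\hat A_i\tn V_2\ge\hat B_i\tn.
\end{equation}
The space $(\cK')\tn$ is a direct sum of $2^n$ copies of $\cV\tn$, each with a definite charge. On each of them $\hat B_i\tn$ acts as $B_i\tn$. Compress \eqref{eq:branches} to one summand of charge $1$. The second term vanishes, since $\hat A_i\tn$ is zero on the vectors of charge $1$ in $\cK_2\tn$. The subspace of charge $1$ in $\cK_1\tn$ is $\cH_*\otimes\cH\tn\otimes\CC^n$, and there $\hat A_i\tn$ acts as $M_i\otimes A_i\tn\otimes I$. Absorbing $\CC^n$ into $\cE$, we see that the restriction of $V_1$ satisfies \eqref{eq:auxiliary}. Lemma~\ref{lem:auxiliary} gives a solution.

\emph{If there is a bounded solution, then $k_n=1$.} We define $V_1,V_2$ on each of the $2^n$ summands. Different summands use orthogonal subspaces of $\cE$, which makes \eqref{eq:branches} block diagonal. On a summand of charge $z\le n$, let $V_b$ move its input to $\cE$ and prepare a fixed unit vector of charge $z$ in $\cK_b\tn$.

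If $z\ne1$, the vector in $\cK_2\tn$ can be chosen as a product of basis vectors of charges $0,2,3$. The second term in \eqref{eq:branches} is then $\Lambda^nI\ge B_i\tn$. If $z=1$, replace $V_1$ with the isometry from Lemma~\ref{lem:auxiliary}. Now \eqref{eq:branches} holds, and $V=(V_1+V_2)/\sqrt2$ is an intertwining isometry with $2V^*E_b\tn V=I$. Lemma~\ref{lem:triangle} gives \eqref{eq:flat} with $k=1$.

\emph{Always $k_n\le2$.} Even without the replacement of $V_1$, the preceding construction gives a map $\Phi(Z)=W^*ZW$ that handles the last six pairs in \eqref{eq:final} with $k=1$. Let $\psi$ be the image under $\iota_1$ of the basis vector of charge zero in $\cK_2$. The map $\Psi(Z)=\bra{\psi\tn}Z\ket{\psi\tn}I$ handles the first $23$ pairs with $k=0$. Hence $(\Phi+\Psi)/2$ handles all of them with $k=2$.
\end{proof}

\section{Classification of the sets of copy numbers}\label{sec:classification}

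It is convenient to write programs in a more flexible form. We allow finitely many families of real variables and of affine inequalities or equations. Each family is indexed by a tuple of integers, and each index ranges over $\{0,\ldots,(n+1)^e-1\}$ for a fixed $e$. One family of variables may be required to form a positive semidefinite matrix. The coefficients must be of the form $F_0+tF_1$, with $F_0,F_1$ piecewise polynomial in $n$ and the indices. This allows shifting an index by one, summing over an index, and treating the ends of its range separately.

Such a program can be brought to the form of Definition~\ref{def:program}. Split each equation into two inequalities. Let $X_{00}$ represent the constant $1$, write each scalar variable as the difference of two diagonal entries of $X$, and make the matrix variable a diagonal block. Label inequalities and rows of $X$ by a string of zeros and ones naming the family, followed by the digits of the indices in base $n+1$, padded with zeros. Give unused labels zero coefficients, and symmetrize by adding $F_\nu(n,\ell,b,a)$ to $F_\nu(n,\ell,a,b)$. All of this preserves piecewise polynomiality. A solution whose variables are bounded by a polynomial in $n$ gives a block diagonal $X$ with $\Tr X\le C^n$ for a suitable constant $C$.

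\begin{theorem}\label{thm:all}
Let $m\ge29$. There are rational boxes $x=(\rho_1,\ldots,\rho_m,\sigma)$ and $y$ and a projection $P$ with the following properties. Let $x_\theta$ be obtained from $x$ by replacing $\rho_1$ with $e^{-\ii\theta P}\rho_1e^{\ii\theta P}$. Then $(x_\theta,y)$ is almost strict, and every $f_{\alpha,i}(x_\theta)$ is independent of $\theta$. If $S$ is any set of positive integers and
\begin{equation}
\cos\theta=\sum_{j\in S}\frac2{3^j},
\end{equation}
then $k_n(x_\theta,y)$ equals $1$ for $n\in S$ and $2$ for $n\notin S$.
\end{theorem}
\begin{proof}
We give a linear program that reads the $n$th ternary digit of $t=\cos\theta$. Its variables are $b_l,p_{jl},w_{jl}\in[0,1]$ with $0\le j,l\le n$. The constraints are $b_0=b_n=1$ and, for $1\le j\le n$ and $0\le l\le n$,
\begin{gather}
p_{jl}\le b_j,\qquad p_{jl}\le b_l,\qquad p_{jl}\ge b_j+b_l-1,\label{eq:product}\\
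w_{0l}=tb_l,\qquad w_{jl}=3w_{j-1,l}-2p_{jl},\label{eq:shift}\\
2w_{j-1,j}\ge b_j,\qquad2(w_{j-1,0}-w_{j-1,j})\le1-b_j.\label{eq:digit}
\end{gather}

Let $s_j$ be the indicator of $j\in S$. Put $t_0=t$ and $t_j=3t_{j-1}-2s_j$. Then $t_{j-1}$ lies in $[2/3,1]$ if $s_j=1$ and in $[0,1/3]$ if $s_j=0$.

We show by induction that every solution has $b_j=s_j$ for $1\le j\le n$. Suppose this holds for the indices $1\le i<j$. For these, \eqref{eq:product} forces $p_{il}=s_ib_l$ for every $l$. By \eqref{eq:shift}, $w_{j-1,l}=t_{j-1}b_l$. So \eqref{eq:digit} reads
\begin{equation}
b_j(2t_{j-1}-1)\ge0,\qquad(1-b_j)(2t_{j-1}-1)\le0,
\end{equation}
which forces $b_j=s_j$. As $b_n=1$, there is no solution for $n\notin S$. For $n\in S$ the values $b_0=1$, $b_j=s_j$, $p_{jl}=b_jb_l$ and $w_{jl}=t_jb_l$ form a solution.

Neither the program nor the bound on its variables depends on $S$, so Proposition~\ref{prop:main} gives the boxes. Since $\sigma$ is a multiple of the identity, $f_{\alpha,i}(x_\theta)$ depends only on the spectrum of the $i$th operator, which is independent of $\theta$.
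\end{proof}

Most of the boxes $x_\theta$ have entries that cannot be computed. We now determine which sets remain when the entries are rational.

\begin{definition}\label{def:sdp}
A set $S$ of positive integers is \emph{semidefinite} if some algorithm, given $n$, outputs in time polynomial in $n$ a list of symmetric integer matrices $G_\ell$ of equal size such that
\begin{equation}\label{eq:sdp}
n\in S\iff\text{there is a real }X\ge0\text{ with }\Tr X=1\text{ and }\Tr G_\ell X=0\text{ for all }\ell.
\end{equation}
\end{definition}

The time bound refers to $n$ itself and not to its number of digits. Every set decidable in time polynomial in $n$ is semidefinite, as the algorithm can output the $1\times1$ matrix $0$ or $1$.

\begin{theorem}\label{thm:rational}
Let $m\ge29$. For a set $S$ of positive integers the following are equivalent:
\begin{enumerate}
\item $S$ is semidefinite;
\item there is an almost strict pair of rational boxes with $k_n=1$ for $n\in S$ and $k_n=2$ for $n\notin S$;
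\item $S=\{n:ux^n\pge y^n\}$ for some rational boxes $x,y$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). The entries of the $G_\ell$ need not be piecewise polynomial, so we let the program compute them. We may assume that there are $N=(n+1)^e$ matrices of size $N\times N$, with entries of modulus less than $2^N$. To achieve this, pad with zeros and add a constraint that makes the sum of the new diagonal entries of $X$ vanish. Write
\begin{equation}
(G_\ell)_{ij}=\sum_{p=0}^{N-1}2^pd_\kappa,\qquad\kappa=(\ell,i,j,p),\qquad d_\kappa\in\{-1,0,1\},
\end{equation}
where $d_\kappa$ is the sign of the entry times the $p$th binary digit of its modulus.

There is a one-tape Turing machine that receives $n,\ell,i,j,p$ as the positions of five markers and computes $d_\kappa$. For a suitable fixed $e'$ it uses only the cells $0,\ldots,N'-1$ and halts in fewer than $N'=(n+1)^{e'}$ steps. We include the state of the machine in the symbol of the scanned cell and put fixed boundary symbols in cells $-1$ and $N'$. One step is then given by a local rule $\delta:\Sigma^3\to\Sigma$ on a finite alphabet. We arrange that the configuration stays constant after halting, with one of three symbols $\mathsf h_{-1},\mathsf h_0,\mathsf h_1$ in cell $0$ according to the value of $d_\kappa$.

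For each $\kappa$ introduce variables $z^\kappa_{\tau,h,a}\ge0$, where $0\le\tau,h<N'$ and $a\in\Sigma$, with $\sum_az^\kappa_{\tau,h,a}=1$. For $\tau=0$ set them equal to the indicators of the initial symbols. These depend only on which of $0,n,\ell,i,j,p$ equal $h$. For $\tau\ge1$ and all $a,a',a''\in\Sigma$ require
\begin{equation}
z^\kappa_{\tau,h,\delta(a,a',a'')}\ge z^\kappa_{\tau-1,h-1,a}+z^\kappa_{\tau-1,h,a'}+z^\kappa_{\tau-1,h+1,a''}-2,
\end{equation}
using the appropriate constants at the boundary. By induction on $\tau$, the unique solution of these constraints consists of the indicators of the actual computation.

Add a matrix variable $X\ge0$ with $\Tr X=1$, and variables $w_\kappa$ with
\begin{equation}
\pm(w_\kappa-dX_{ij})\le2\big(1-z^\kappa_{N'-1,0,\mathsf h_d}\big)\qquad(d=-1,0,1).
\end{equation}
Since $|X_{ij}|\le1$, these inequalities hold iff $w_\kappa=d_\kappa X_{ij}$. Finally add variables $s_{\ell,p}$ with
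\begin{equation}
2s_{\ell,p}=s_{\ell,p-1}+\sum_{i,j}w_{(\ell,i,j,p)}\quad(0\le p<N),\qquad s_{\ell,N-1}=0,
\end{equation}
where $s_{\ell,-1}$ means $0$. The recursion gives $s_{\ell,N-1}=2^{-N}\Tr G_\ell X$. So the program is feasible iff $n\in S$, and all its variables then have modulus at most $N^2$. Apply Proposition~\ref{prop:main} with $F_1=0$ and $\theta=0$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). This is the usual symmetry reduction \cite{Gijswijt,FST}, in a form that keeps all data rational. Let $x,y$ act on $\cH,\cH'$. For an operator $\omega$ on $\cH$ put $\mathcal L_\omega(J)=\Tr_\cH[(\omega^T\otimes I)J]$. In terms of the Choi operator, $ux^n\pge y^n$ means that there are positive semidefinite operators $J,J_0,\ldots,J_{m+1}$ with
\begin{equation}\label{eq:choi}
\begin{gathered}
J_0=I-(\Tr_{\cH'})\tn(J),\qquad J_{m+1}=(\sigma')\tn-\mathcal L_\sigma\tn(J),\\
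J_i=2\mathcal L_{\rho_i}\tn(J)-(\rho_i')\tn\qquad(1\le i\le m).
\end{gathered}
\end{equation}
The sum of their traces is at most $C^n$ for an integer $C$ depending only on the boxes. By averaging, all of them can be taken permutation invariant.

Let $\mathbf t$ be a square matrix of indeterminates, and let $E_\tau$ be the coefficient of the monomial $\mathbf t^\tau$ in $\mathbf t\tn$. These polynomially many zero-one matrices have disjoint supports and form a basis of the permutation invariant operators. By expanding its square root, every invariant $Z\ge0$ can be written as
\begin{equation}\label{eq:sos}
Z=\sum_{\tau,\tau'}Y_{\tau\tau'}E_\tau^*E_{\tau'},\qquad Y\ge0.
\end{equation}
Conversely, each such sum is positive semidefinite and satisfies $\Tr Y\le\Tr Z$.

Substitute \eqref{eq:sos} for each unknown in \eqref{eq:choi}. For a fixed rational linear map $\mathcal L$, the operator $\mathcal L\tn(E_\tau^*E_{\tau'})$ is the coefficient of $\mathbf s^\tau\mathbf t^{\tau'}$ in $\mathcal L(\mathbf s^T\mathbf t)\tn$. Up to permutations of the copies this matrix has polynomially many entries. Each of them is a product of $n$ quadratic polynomials in a fixed number of variables, and can be expanded in polynomial time. We thus obtain, in polynomial time, an equivalent set of rational affine equations in positive semidefinite matrices of total trace at most $C^n$.

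Make these matrices and one slack variable the diagonal blocks of a single $Y\ge0$ with $\Tr Y=C^n$. Replace each constant term $b$ with $bC^{-n}\Tr Y$, and rescale to trace one. Complex matrices $Y\ge0$ are exactly the matrices $(I\ \ \ii I)X(I\ \ \ii I)^*$ with real $X\ge0$ of twice the size, and $\Tr X=\Tr Y$. Separating real and imaginary parts, symmetrizing and clearing denominators gives \eqref{eq:sdp}.
\end{proof}

\begin{corollary}
For $m\ge29$ there are almost strict pairs of rational boxes with each of the following properties:
\begin{enumerate}
\item $ux^n\pge y^n$ iff $n$ is prime;
\item deciding $ux^n\pge y^n$ from the binary expansion of $n$ is hard for exponential time, although the boxes are fixed.
\end{enumerate}
\end{corollary}
\begin{proof}
Trial division takes time polynomial in $n$. For (ii), padding gives a language that is complete for exponential time and is decidable in time $2^{O(l)}$ on words of length $l$. Identify a binary word $w$ with the integer whose binary expansion is $1w$. The resulting set is decidable in time polynomial in $n$.
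\end{proof}

We leave open the least $m$ for which Theorems~\ref{thm:all} and~\ref{thm:rational} hold. By Section~\ref{sec:prelim}, almost strict examples require $m\ge3$.

\section{Application to exact transformations}\label{sec:exact}

The boxes above are unnormalized, and $u$ represents a change of probabilities. The same phenomenon occurs for normalized states and exact transformations by channels, which is the relation of \cite{WW} extended to several states. We index the states by $0,\ldots,m$. The role of $u$ is played by one qubit that carries partial information about the index:
\begin{equation}
\phi_0=\ket0,\qquad\phi_1=\cdots=\phi_m=\frac{\ket0+\ket1}{\sqrt2}.
\end{equation}

\begin{proposition}\label{prop:exact}
Let $x,y$ be the boxes associated with pairs $(A_i,B_i)$ on $\cH,\cH'$, as in Section~\ref{sec:flat}. There are states $\omega_0,\ldots,\omega_m$ and $\eta_0,\ldots,\eta_m$, on spaces whose dimensions depend only on $m$, $\dim\cH$ and $\dim\cH'$, such that for all $n\ge1$ and $k\ge0$ the following are equivalent:
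\begin{enumerate}
\item $u^kx^n\pge y^n$;
\item there is a channel $T$ with $T\big(\ketbra{\phi_i}{\phi_i}^{\otimes k}\otimes\omega_i\tn\big)=\eta_i\tn$ for $0\le i\le m$.
\end{enumerate}
\end{proposition}
\begin{proof}
Enlarge $\cH$ by a unit vector $o$ that is annihilated by every $A_i$. This does not affect the solvability of \eqref{eq:flat}. Let $d=\dim\cH$ and $d'=\dim\cH'$. For small $\epsilon>0$ the block matrix
\begin{equation}
I+\epsilon\sum_{i=1}^m\big(\ketbra0i+\ketbra i0\big)\otimes A_i^{1/2}
\end{equation}
is positive, and so is its analogue for the $B_i$. The block columns of their square roots are isometries $\kappa_i$ on $\cH$ and $\kappa_i'$ on $\cH'$. For distinct $i,j\ge1$ they satisfy
\begin{equation}\label{eq:star}
\kappa_0^*\kappa_i=\epsilon A_i^{1/2},\qquad(\kappa_0')^*\kappa_i'=\epsilon B_i^{1/2},\qquad\kappa_i^*\kappa_j=0,\qquad(\kappa_i')^*\kappa_j'=0.
\end{equation}
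With orthonormal flags $\ket i$, put
\begin{equation}
\omega_i=\frac{\kappa_i'(\kappa_i')^*}{dd'}\oplus\Big(1-\frac1d\Big)\ketbra ii,\qquad\eta_i=\frac{\kappa_i\kappa_i^*}d.
\end{equation}
We show that both conditions are equivalent to the existence of isometries $V_i:(\cH')\tn\to\cH\tn\otimes\cE$, $0\le i\le m$, with
\begin{equation}\label{eq:factor}
2^{k/2}\,V_0^*(A_i^{1/2})\tn V_i=(B_i^{1/2})\tn\qquad(1\le i\le m).
\end{equation}

Multiplying \eqref{eq:factor} by its adjoint gives \eqref{eq:flat} with $W=V_0$. For the converse, recall that $FF^*\le GG^*$ implies $F=GK$ for a contraction $K$ \cite{Douglas}. Hence \eqref{eq:flat} gives contractions $V_0=W,V_1,\ldots,V_m$ satisfying \eqref{eq:factor}. Complete each to an isometry by adding $o\tn\otimes(I-V_i^*V_i)^{1/2}$, with values in a new summand of $\cE$. This preserves \eqref{eq:factor}.

Suppose that (ii) holds and let $V$ be a Stinespring isometry of $T$. Comparing supports shows that
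\begin{equation}\label{eq:stinespring}
V\big(\phi_i^{\otimes k}\otimes(\kappa_i')\tn\big)=\kappa_i\tn V_i
\end{equation}
for some isometries $V_i$. By \eqref{eq:star}, preservation of inner products gives \eqref{eq:factor}.

Conversely, suppose that \eqref{eq:factor} holds. Then the prescription \eqref{eq:stinespring} preserves all inner products. After enlarging $\cE$ it extends to an isometry on the whole subspace where no copy carries a flag. The resulting channel maps the normalized unflagged part of the $i$th input to a state $\tau_i$ supported in the range of $\kappa_i\tn$. Thus $\tau_i\le d^n\eta_i\tn$. Let $T$ first measure the flags. With probability $d^{-n}$ there is none, and then $T$ applies this channel. Otherwise the first flag reveals $i$, and $T$ prepares the state
\begin{equation}
\frac{\eta_i\tn-d^{-n}\tau_i}{1-d^{-n}}.
\end{equation}
The output is exactly $\eta_i\tn$.
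\end{proof}

The boxes in Theorem~\ref{thm:all} are of the required form, so we obtain the following.

\begin{corollary}
There are two finite dimensional Hilbert spaces with the following property. For every set $S$ of positive integers there are states $\omega_0,\ldots,\omega_{29}$ on the first and $\eta_0,\ldots,\eta_{29}$ on the second such that the exact transformation $(\omega_i\tn)_i\mapsto(\eta_i\tn)_i$ by a channel is
\begin{enumerate}
\item impossible for every $n$ without assistance;
\item possible for every $n$ when two qubits in the state $\phi_i$ are supplied;
\item possible when one such qubit is supplied iff $n\in S$.
\end{enumerate}
\end{corollary}

\end{document}
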